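# A short proof of convergence for approximate Gauss–Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kangro, Kangro, and Vaarmann proved a geometric error bound for regularized Gauss–Newton iterations with a variable step size and an approximate inverse. Their theorem concerns an equation $F(x)=0$ in Hilbert spaces with exact data. It assumes a bounded, Lipschitz continuous derivative, a source condition with a small source element, and steps sufficiently close to the exact ones. We prove this theorem, with the same constants, from the sign of a single inner product. No norm estimate of an inverse operator and no spectral theory is used. The argument also gives a wider range of admissible convergence rates.

**Key words:** ill-posed problem, iteratively regularized Gauss–Newton method, inexact step, source condition, monotonicity.

## 1. INTRODUCTION

Many inverse problems lead to an equation

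$$F(x)=0, \tag{1}$$

in which $F$ is a Fréchet differentiable mapping between Hilbert spaces and $F'(x)$ need not have a bounded inverse. A standard tool for such equations is the iteratively regularized Gauss–Newton method of Bakushinskii [1]. Variants that solve the linear subproblems only approximately were studied in [7,8,11]. We are concerned with Theorem 1 of Kangro, Kangro, and Vaarmann [7], which bounds the error of such a variant by an explicit multiple of the regularization parameter.

The usual analysis of the exact method applies the inverse of the regularized normal operator to several error terms and bounds the resulting operators one at a time; see [2, Section 11.3] and [5, Section 2]. The proof in [7], the only proof of that theorem known to us, follows this pattern and carries the step size and the approximate inverse through every term. Here we leave the normal equation unsolved. Suitably arranged, it says that two vectors have a nonpositive inner product, and this bounds the error of the exact step at once. The step size and the approximate inverse then cost one triangle inequality.

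The ideas involved have a history. The induction on the ratio of the error to the regularization parameter goes back to [1], and we share it, along with the elementary Lipschitz estimates, with [7]. Measuring a computed step against the exact one is familiar from inexact Newton methods [3,12]. Shifting the solution by a multiple of the source element is a device from Tikhonov regularization [10], and the sign argument is the one behind the nonexpansiveness of resolvents of monotone operators [9]. Variational proofs without spectral theory are known for linear Tikhonov regularization [4] and, under other source and nonlinearity conditions, for the exact regularized Gauss–Newton step [6]. Our contribution is to combine these ideas into a short proof of the theorem of [7]. None of the cited results is used in the proof.

## 2. METHODS AND CONVERGENCE THEOREM

Fix a test function $u_0$ and a starting point $x_0$. The methods of [7] have the form

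$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'^*(x_k)F(x_k)+\alpha_k(x_k-u_0)\right],\qquad k=0,1,\ldots, \tag{2}$$

where $\alpha_k>0$ and the linear operator $D_k$ approximates the inverse of

$$M_k=F'^*(x_k)F'(x_k)+\alpha_kI.$$

This inverse exists because $M_k$ is bounded and coercive. The choice $\varepsilon_k=1$, $D_k=M_k^{-1}$ will be called the exact step. We assume that

$$|1-\varepsilon_k|\le c_\varepsilon,\qquad \|I-D_kM_k\|\le\mu_0,\qquad k=0,1,\ldots, \tag{3}$$

and that (1) has a solution $x^*$ satisfying the source condition

$$x^*-u_0=F'^*(x^*)F'(x^*)v \tag{4}$$

for some $v$. Finally, with constants $K,L>0$, let

$$\|F'(x)\|\le K,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in S. \tag{5}$$

As is implicit in [7], the region $S$ is understood to contain the segments joining $x^*$ to the iterates.

Put $\theta=c_\varepsilon+(1+c_\varepsilon)\mu_0$. Since $1+\theta=(1+c_\varepsilon)(1+\mu_0)$, the constants of [7] are

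$$a_1=\tfrac12(1+\theta)KL,\qquad a_2=\theta+2(1+\theta)KL\|v\|,\qquad a_3=(1+\theta)\|v\|,$$

and $q=a_2+2\sqrt{a_1a_3}$.

**Theorem 1** (Kangro, Kangro, and Vaarmann). *Assume (3)–(5), and let $\alpha_k=c_\beta\beta^k>0$ with $q\le\beta<1$. Let $\delta$ be the larger root of*

$$a_1\delta^2+a_2\delta+a_3=\beta\delta. \tag{6}$$

*If $\|x_0-x^*\|\le c_\beta\delta$, then the iterates (2) converge to $x^*$ and*

$$\|x_k-x^*\|\le c_\beta\delta\beta^k,\qquad k=0,1,\ldots. \tag{7}$$

**Remark 1.** The roots of (6) are real and nonnegative because $\beta\ge q$. The further condition $\mu_0<(1-c_\varepsilon)/(1+c_\varepsilon)$ listed in [7] means $\theta<1$ and follows from $q<1$. As for $S$, it suffices that it contain the closed ball of radius $c_\beta\delta$ about $x^*$. Indeed, step $k$ of the proof uses (5) only on the segment $[x^*,x_k]$, which lies in this ball by the induction hypothesis.

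*Proof.* Estimate (7) holds for $k=0$. Suppose it holds for some $k$, and write

$$\alpha=\alpha_k,\qquad h=x_k-x^*,\qquad A=F'(x_k),\qquad T=F'(x^*),$$

so that $\|h\|\le\delta\alpha$. Let $x^*+z$ be the point reached from $x_k$ by the exact step. By (4), this means

$$M_k(h-z)=A^*F(x_k)+\alpha(h+T^*Tv),$$

or equivalently

$$A^*A(z+\alpha v)+\alpha(z+w)=0, \tag{8}$$

where

$$
\begin{aligned}
w&=\frac1\alpha A^*[F(x_k)-Ah]+(T^*T-A^*A)v\\
&=\frac1\alpha A^*\int_0^1[F'(x^*+th)-A]h\,dt+T^*(T-A)v+(T-A)^*Av.
\end{aligned}
$$

By (5), the integrand has norm at most $L(1-t)\delta^2\alpha^2$, and $\|T-A\|\le L\delta\alpha$. Thus

$$\|w\|\le\omega\alpha,\qquad\text{where}\quad \omega=\tfrac12KL\delta^2+2KL\|v\|\delta.$$

Taking the inner product of (8) with $z+\alpha v$ gives $\langle z+w,z+\alpha v\rangle\le0$. Expanding the squares, we find

$$\|z\|^2+\|z+\alpha v+w\|^2=\|\alpha v\|^2+\|w\|^2+2\langle z+w,z+\alpha v\rangle\le(\|v\|^2+\omega^2)\alpha^2. \tag{9}$$

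The actual step (2) satisfies $x_{k+1}-x^*=z+E(h-z)$, where

$$E=I-\varepsilon_kD_kM_k=(1-\varepsilon_k)I+\varepsilon_k(I-D_kM_k)$$

has norm at most $\theta$ by (3). Hence

$$\|x_{k+1}-x^*\|\le\theta\|h\|+(1+\theta)\|z\|\le\left[\theta\delta+(1+\theta)\sqrt{\|v\|^2+\omega^2}\,\right]\alpha. \tag{10}$$

The bracket is at most $\theta\delta+(1+\theta)(\|v\|+\omega)$, which is the left-hand side of (6). So $\|x_{k+1}-x^*\|\le\beta\delta\alpha$, and this is (7) for $k+1$. $\square$

## 3. A SHARPER ESTIMATE AND AN EXAMPLE

The last two sentences of the proof give something away in order to recover the constants of [7]. With $\eta=KL\|v\|$, the threshold of Theorem 1 is

$$q=\theta+(1+\theta)\left(\sqrt{2\eta}+2\eta\right).$$

Keeping the square root in (10) allows us to replace $\sqrt{2\eta}$ by $\sqrt\eta$.

**Corollary 1.** *Assume (3)–(5) with $v\ne0$, and let $\alpha_k=c_\beta\beta^k>0$, where*

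$$\tilde q:=\theta+(1+\theta)\left(\sqrt\eta+2\eta\right)\le\beta<1.$$

*Put $\delta=\sqrt{2\|v\|/(KL)}$. If $\|x_0-x^*\|\le c_\beta\delta$, then (7) holds.*

*Proof.* The derivation of (10) did not use (6), so it is enough to bound the bracket in (10) by $\beta\delta$. For the present $\delta$ we have $\omega=\|v\|+2\eta\delta$. The triangle inequality in the plane gives

$$\sqrt{\|v\|^2+\omega^2}\le\sqrt2\,\|v\|+2\eta\delta=\left(\sqrt\eta+2\eta\right)\delta.$$

The bracket is therefore at most $\tilde q\delta\le\beta\delta$. $\square$

As an illustration, take the first test problem of [7], the Powell singular function. The data given there are $x^*=0$, $\|x_0\|=1$, and $K=13$, $L=\sqrt{160}$ on the unit ball. The test function used there corresponds to $\|v\|=10^{-3}\sqrt{1/101+1/50}$, so $\eta\approx0.0284$. For exact steps, Theorem 1 covers $\beta$ down to $q\approx0.295$. Corollary 1, with $c_\beta=1/\delta\approx690$, covers $\beta$ down to $\tilde q\approx0.2255$.

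## 4. CONCLUDING REMARKS

The proof in [7] relies on four facts about the inverse operator: the bound $\|M_k^{-1}\|\le1/\alpha_k$, the positivity of $M_k^{-1}$, the formula for the norm of the self-adjoint operator $I-\alpha_kM_k^{-1}$ in terms of its quadratic form, and the resulting bound $\|M_k^{-1}F'^*(x_k)F'(x_k)\|\le1$. Identity (9) takes the place of all four, and of the term-by-term expansion of $x_{k+1}-x^*$ to which they are applied. Of $M_k^{-1}$ we use only its existence. The identity is also more accurate, since it combines the regularization error $\alpha v$ and the nonlinearity error $w$ through the sum of their squared norms. This accounts for the gain in Corollary 1.

As in [7], the data are exact and the source condition is (4). Noisy data and weaker source conditions have not been considered.
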